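# The Quasi-Polynomial Cost of Depth for Belief Evaluation in Bernstein Normalizing Flows of Fixed Dimension and Horizon

Claude

*Autonomous unpublished manuscript*

## Abstract

A Bernstein normalizing flow (BNF) models a stochastic system with polynomial densities, so its beliefs can be propagated in closed form. Composing $L$ layers enriches the model, but the existing propagation method first expands the composition, whose degree can be exponential in $L$. This paper determines how much of that cost is avoidable. For any fixed state dimension and horizon, the probability of a box can be computed to $B$ bits in deterministic time $(S+B)^{O(\log L)}$, where $S$ is the length of the model's description. No assumption on conditioning is needed. Under the Exponential Time Hypothesis, the exponent cannot be lowered to $o(\log L)$, even for one step of a scalar system with $B=O(\log^2L)$ and layer degree polynomial in $L$.

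## 1 Introduction

A learned model of a stochastic system is useful for safety analysis only if small probabilities can be extracted from it reliably. Amorese and Lahijanian (2025) introduced BNFs for this kind of prediction. Their initial and transition densities are polynomials, so the distribution of a future state, called the *belief*, is obtained by multiplying and integrating polynomials.

Their Remark 1 proposes composing several layers. It also warns that degrees multiply and that propagation and evaluation require the expanded polynomial. With $L$ layers of degree $d$, that polynomial can have degree $d^L$, although the model is only $L$ times larger. Sampling avoids the expansion, but needs on the order of $4^B$ draws for error $2^{-B}$. This raises a question: *can the beliefs of a deep BNF be evaluated to high precision without an exponential cost in either the depth or the precision?*

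When the dimension and horizon are fixed, the answer is yes, and the cost is quasi-polynomial. We give (i) an algorithm with running time $(S+B)^{O(\log L)}$ that never expands the flow (Theorem 1), and (ii) a reduction showing that the order of this exponent is optimal under the Exponential Time Hypothesis (Theorem 2). The algorithm is a complexity result. Its constants are large, and we report no experiments.

### Related Work

The closest works are the BNF paper and its sum-of-squares successor (Amorese and Lahijanian 2026). The latter reduces the dependence on dimension by changing the model and does not treat composed layers. Polynomial flows also appear in Jaini, Selby, and Yu (2019). Depth has been studied as a representational resource, for networks by Telgarsky (2016) and for flows by Koehler, Mehta, and Risteski (2021). We know of no earlier subexponential algorithm or matching lower bound for the problem considered here.

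Inference in Bayesian networks is NP-hard when the number of variables grows (Cooper 1990). Fixing that number does not by itself help, since integrating a polynomial-time computable function of one variable can be #P-hard (Friedman 1984).

Our algorithm borrows its doubling scheme from the $n^{O(\log n)}$ bound for parametric shortest paths (Gusfield 1980; see Carstensen 1983 and Gajjar and Radhakrishnan 2019 for lower bounds), and is in the spirit of parametric search (Megiddo 1983). Those arguments count exact linear pieces. A composition of polynomials has no such pieces, so we replace them with an interpolation rule based on bounded distortion. Lemma 1 is an effective form of analytic parametrization (Yomdin 2008; Binyamini and Novikov 2019), proved here in the form we need.

The reduction uses computation followed by uncomputation (Bennett 1989; Ben-Or and Cleve 1992) and infinitesimal rescaling as in Bringmann, Ikenmeyer, and Zuiddam (2018). Splitting $V$ variables into $\sqrt V$ groups is a familiar route to quasi-polynomial lower bounds (Aaronson, Impagliazzo, and Moshkovitz 2014).

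**Notation.** We write $U=[0,1]$. Logarithms are base 2, and norms are maximum norms. Polynomials are encoded by listing all their coefficients. The Chebyshev polynomial of degree $r$ is $T_r$.

## 2 Problem Formulation

The BNF framework maps the state space to the unit box coordinate by coordinate. This preserves boxes and their probabilities, so we work in $U^n$.

**Definition 1 (Deep BNF).** A *scalar layer* is a polynomial $h(u;\theta)$, of degree at most $d$ in each variable, such that $h(0;\theta)=0$, $h(1;\theta)=1$, and $\partial_uh$ has non-negative tensor Bernstein coefficients. The parameters $\theta$ range over a unit box.

A *conditional BNF of depth $L$* sends $\mathbf y^0=\mathbf u\in U^n$ through the maps
$$y_i^l=h_i^l\big(y_i^{l-1};\ \mathbf y^{l-1}_{<i},\mathbf w\big),\qquad l=1,\dots,L,$$
where each $h_i^l$ is a scalar layer and $\mathbf w\in U^n$. Its density is
$$p(\mathbf u\mid\mathbf w)=\prod_{l=1}^L\prod_{i=1}^n\partial_uh_i^l\big(y_i^{l-1};\mathbf y^{l-1}_{<i},\mathbf w\big).\tag{1}$$
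An unconditional BNF is defined in the same way without $\mathbf w$.

All layers use the same order of coordinates. A model trained with degree raising is covered by listing its coefficients at the raised degree. We assume $L\ge2$, adding an identity layer if necessary.

Given an initial BNF $p(\mathbf u_0)$ and a transition BNF, the probability of a box $R\subseteq U^n$ at time $k$ is
$$P(\mathbf u_k\in R)=\int_{U^{nk}\times R}p(\mathbf u_0)\prod_{j=1}^kp(\mathbf u_j\mid\mathbf u_{j-1})\,d\mathbf u_0\cdots d\mathbf u_k.\tag{2}$$

**Problem 1.** Fix $n$ and $k$. The input consists of both flows, of depth $L$ with rational coefficients, a rational box $R$, and an integer $B\ge1$. Let $S$ be the total bit length of the flows and the box. Output a rational number within $2^{-B}$ of (2).

### Challenges

A precision parameter is needed because the exact fraction can be exponentially long. For example, $L$ copies of $u\mapsto u^2$ give $P(u_0\le\frac12)=2^{-2^L}$. The integrand of (2) can also have exponentially large degree and exponentially narrow peaks. Neither expansion nor a uniform grid is therefore affordable.

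### Approach Overview

We follow polynomially many reference points forward and backward through the layers. Their positions across blocks of $2^e$ layers determine, by interpolation, their positions across blocks of $2^{e+1}$ layers. After each doubling, we subdivide the integration domain so that all positions are again close to low-degree polynomials. There are $O(\log L)$ rounds, and each multiplies the number of pieces by a polynomial. All proofs are in the Appendix.

## 3 Preliminaries

**Markov's inequality.** A polynomial $p$ of degree at most $d$ on an interval $J$ satisfies $\|p'\|_J\le2d^2\|p\|_J/|J|$. Iterating this and summing the Taylor series gives
$$|p(\zeta)-p(x)|\le\big(e^{2d^2|\zeta-x|/|J|}-1\big)\|p\|_J\qquad(x\in J,\ \zeta\in\mathbb C).\tag{3}$$

**Schottky's theorem.** Suppose a function is holomorphic on a disc, omits the values 3 and 4, and has modulus at most 1 at the center. Then it is bounded by an absolute constant on the concentric disc of half the radius.

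**Real algebraic algorithms.** For a fixed total number of free and quantified variables, quantifier elimination and cylindrical decomposition run in polynomial time (Collins 1975; Basu, Pollack, and Roy 2006, Chapter 11). A semialgebraic function is given by a quantifier-free formula for its graph. In particular, if a semialgebraic set has finite fibers along its last coordinate, the fibers have polynomial size, and the function returning the $i$-th point of each fiber can be constructed in polynomial time.

**Step polynomials.** For $c\in(-1,1)$ and an integer $Z\ge1$, let
$$\chi_c(s)=\Pr\big[\mathrm{Bin}\big(Z,\tfrac{1+s}2\big)\ge Z\tfrac{1+c}2\big].$$
This polynomial has degree at most $Z$ and increases from 0 to 1 on $[-1,1]$. Its derivative has non-negative Bernstein coefficients. By Hoeffding's inequality,
$$|\chi_c(s)-\mathbf 1_{s>c}|\le e^{-Z(s-c)^2/2}.\tag{4}$$

**Exponential Time Hypothesis (ETH).** There is $c_0>0$ such that no deterministic algorithm decides 3-SAT on $V$ variables in time $O(2^{c_0V})$ (Impagliazzo and Paturi 2001).

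## 4 Belief Evaluation without Expansion

### Subdividing the Domain

A *tiling* of $U^N$ is a finite family of polynomial maps $\varphi:U^N\to U^N$ with $|\det D\varphi|\le1$ such that
$$\int_{U^N}G=\sum_\varphi\int_{U^N}(G\circ\varphi)\det D\varphi\qquad\text{for every continuous }G.$$
The determinants may change sign. Composing each member of a tiling with the members of another tiling, which may depend on that member, again gives a tiling.

**Lemma 1.** *Fix $N$. Given an integer $m\ge1$ and a semialgebraic map $y:U^N\to U^P$ whose components have total description length $D$, one can compute in time $(Dm)^{O(1)}$ a tiling and, for each member $\varphi$, a polynomial map $\pi:U^N\to U^P$ with the following property. For every $s\in U^N$, some $s^*\in U^N$ satisfies*
$$\|\varphi(s)-s^*\|\le2^{-m},\qquad\|\pi(s)-y(s^*)\|\le2^{-m}.$$
*Each component of $\varphi$ and $\pi$ has degree $O(m)$ and bit length $m^{O(1)}$. All implied constants depend only on $N$.*

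The size of each output polynomial does not depend on $D$. This allows the lemma to be applied repeatedly.

### Joining Two Blocks of Layers

Consider scalar layers $h_1,\dots,h_L$ with their parameters frozen. Each is an increasing bijection of $U$, and we say that $h_l$ maps *level* $l-1$ to level $l$. Let $F_{a\to b}:U\to U$ be the map from level $a$ to level $b$. It is a composition of inverse layers when $a>b$.

Fix integers $A\ge1$ and $q$. A *stencil* consists of $q$ consecutive points of $2^{-i}\mathbb Z\cap U$, for some $0\le i\le2q$, all within $q^{A+6}2^{-i}$ of $\{0,1\}$. There are $q^{O(A)}$ stencils, and they do not depend on the layers.

To estimate $F_{a\to b}(u)$, place every stencil at every level between $a$ and $b$, inclusive. For each placed stencil, let $x_1<\dots<x_q$ be its images at level $a$ and $z_1,\dots,z_q$ its images at level $b$. Suppose that $u$ and all these images are known within $\delta$, and mark the approximations with tildes.

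> **Interpolation rule.** Among the placed stencils with $\tilde x_1-2\delta\le\tilde u\le\tilde x_q+2\delta$, take the first one that minimizes $\tilde x_q-\tilde x_1$. Return the value at $\tilde u$ of the Lagrange polynomial through the points $(\tilde x_j,\tilde z_j)$.

**Lemma 2.** *Let $q$ be sufficiently large in terms of $A$. Suppose the layers have degree at most $q$ and satisfy $\Lambda^{-1}\le h_l'\le\Lambda$ on $U$, where $\Lambda\ge2$ and $\Lambda^{4L}\le2^q$. If $a\ne b$ and $\delta\le2^{-4q}$, then the rule is well defined, and its output differs from $F_{a\to b}(u)$ by at most*
$$2^{9q}\delta+(8q^{-A})^q.$$

The Bernstein constraint is what permits fixed stencils. It forces a layer to be nearly affine on intervals that are short compared with their distance from $\{0,1\}$.

### Belief Evaluation

**Theorem 1.** *For every fixed $n$ and $k$, Problem 1 can be solved deterministically in time*
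$$(S+B)^{C\log L},$$
*where $C$ depends only on $n$ and $k$. The same bound holds for computing the belief density $p(\mathbf u_k)$ at a rational point to within $2^{-B}$, with the point counted in $S$.*

The theorem allows derivatives of the layers to vanish. The derivative bounds in Lemma 2 are obtained by an exponentially small perturbation of the model.

## 5 A Matching Lower Bound

We now take $n=1$ and use the coordinates $s=2u-1$ and $x=2w-1$. The state $s$ serves as a single register, and the previous state $x$ as a read-only input.

### Evaluating Formulas in One Register

A *$K$-formula* is a rooted tree whose leaves have value $x$. Each internal node has at most $K$ children and applies a polynomial $f$ to their mean. Here $f$ has rational coefficients and degree at most $K$, and maps $[-1,1]$ into itself. We use three kinds of *instruction*:

1. $s\mapsto Ks$ or $s\mapsto s/K$;
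2. $s\mapsto s+cx/4$, with $|c|\le1$;
3. $s\mapsto s+\varepsilon f(4s)$, with $|\varepsilon|\le K^{-6}$ and $f$ as above.

**Lemma 3.** *Let $K\ge16$, and let $F$ be a $K$-formula with depth $j$ and $\nu$ nodes. There is an explicit sequence of at most $13\cdot6^j\nu$ instructions that, for every $x\in[-1,1]$, maps $s=0$ to within $K^{-2}$ of $F(x)/4$. All intermediate values lie in $[-\frac78,\frac78]$. Inputs of type 2 instructions satisfy $|s|\le\frac12$, and inputs of type 3 instructions satisfy $|s|\le\frac14+K^{-6}$.*

### From Instructions to Layers

Instructions need not fix the endpoints or be globally monotone. The next lemma repairs both defects with exponentially small error.

**Lemma 4.** *Let $D\ge16$ and $E\ge1$ be integers. Let $g(s,x)$ be a rational polynomial of degree at most $D$ in each variable, and let $J\subseteq[-1,1]$ be a rational interval with $|J|\ge4/D$. Suppose that $|g|\le1-1/D$ and $\partial_sg\ge1/D$ on $J\times[-1,1]$.*

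*Then one can compute a scalar layer $h$ of degree $(DE)^{O(1)}$ such that $|h-g|\le2^{-E}$ whenever $x\in[-1,1]$ and $s\in J$ is at least $1/D$ from both ends of $J$. The time is polynomial in $D$, $E$, and the input length.*

### Hardness of Belief Evaluation

**Theorem 2.** *From a 3-CNF formula on $V$ variables, with $V$ sufficiently large, one can construct in time $2^{O(\sqrt V)}$ a scalar conditional BNF of depth $L=2^{\Theta(\sqrt V)}$ and degree $L^{O(1)}$ such that, for the uniform initial belief,*
$$P\big(u_1\le\tfrac12\big)\ \begin{cases}\ge2^{-5V}&\text{if the formula is satisfiable},\\ \le2^{-10V}&\text{otherwise.}\end{cases}$$
*Consequently, under ETH there is $c>0$ such that no deterministic algorithm solves Problem 1 in time $O((S+B)^{c\log L})$, even for $n=k=1$ and $B=O(\log^2L)$. Likewise, none approximates this probability within a factor of two in time $O(S^{c\log L})$.*

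**Remark 1.** At $B=\Theta(\log^2L)$, the $4^B$ draws needed for sampling already cost $L^{\Theta(\log L)}$. For models of size $L^{O(1)}$, Theorem 1 shows that any polynomial number of further bits can be obtained in time of the same form.

## 6 Conclusion

At fixed dimension and horizon, a deep BNF need not be expanded to evaluate its beliefs to high precision. The cost is $(S+B)^{O(\log L)}$, and under ETH the exponent is optimal up to a constant factor. We have not optimized the dependence of that constant on $n$ and $k$. The lower bound uses layers whose degree grows polynomially with $L$, and whether it persists at constant degree remains open.

## Appendix

### Proof of Lemma 1

We use induction on $N$. For $N=0$, the components of $y$ are algebraic numbers, which we round. For $N\ge1$, write points as $(t,x)\in U^{N-1}\times U$.

**Singular points.** Compute a cylindrical decomposition adapted to the polynomials $Q(t,x,y)$ in the descriptions of the graphs. Fix $t$. Outside finitely many section points on the $x$-axis, each component $y_j(t,\cdot)$ is continuous. On each remaining interval, it is a root of some $Q(t,\cdot,\cdot)\not\equiv0$.

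Let $\Sigma(t)\subset\mathbb C$ consist of these section points together with the zeros of the following polynomials in $x$, for every $Q$, omitting those that vanish identically at the given $t$:

- the coefficients of $Q$ as a polynomial in $y$;
- the principal subresultant coefficients of each truncation of $Q$ in $y$ and its $y$-derivative;
- $Q(t,x,3)$ and $Q(t,x,4)$.

The set $\Sigma(t)$ is finite. It is defined, uniformly in $t$, by a polynomial-length formula with a bounded number of variables.

On a disc avoiding $\Sigma(t)$, the degree and the number of distinct roots of $Q(t,x,\cdot)$ are constant. The distinct roots are therefore holomorphic functions that never meet. A root that takes a value in $U$ omits 3, because either $Q(t,x,3)$ has no zero in the disc or 3 is a different, constant root. It omits 4 for the same reason.

**Walls.** List the points $0$, $1$, and all points
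$$\operatorname{Re}\zeta+r2^{-i}\in U,\qquad\zeta\in\Sigma(t),\quad|r|\le66,\quad0\le i\le m+2,$$
with $r,i$ integers, as $0=a_0(t)\le\dots\le a_W(t)=1$. Repeat the last point so that $W$ is independent of $t$. These are polynomially many semialgebraic functions, constructible in polynomial time.

Call a gap $J=[a_{i-1}(t),a_i(t)]$ *long* if $|J|>2^{-m-2}$. A long gap is more than $32|J|$ from $\Sigma(t)$. Otherwise, a dyadic step in $[|J|/2,|J|)$ would place another listed point in its interior.

By Schottky's theorem, $y_j(t,\cdot)$ extends from a long gap to a function bounded by an absolute constant $C_0$ on the disc of radius $16|J|$ about its midpoint. Its Taylor polynomial of degree $M$ has error at most $C_032^{-M}$ on $J$.

Let $\ell_0,\dots,\ell_M$ be the Lagrange basis for the nodes $r/M$ in $U$. Since $|\ell_r|\le\binom Mr$ on $U$, we have $\sum_r|\ell_r|\le2^M$. Thus, for a suitable $M=m+O(1)$, equispaced interpolation on a long gap has error at most
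$$(1+2^M)C_032^{-M}\le2^{-m-3}.$$
Define
$$v_{ijr}(t)=\begin{cases}y_j\big(t,\ a_{i-1}+\frac rM(a_i-a_{i-1})\big)&\text{if gap }i\text{ is long},\\ y_j(t,a_{i-1})&\text{otherwise.}\end{cases}$$

**Induction.** Apply the lemma in dimension $N-1$ to all $a_i$ and $v_{ijr}$, with precision $m'=m+M+3$. For each resulting map $\varphi'$, denote the approximating polynomials by tildes, taking $\tilde a_0=0$ and $\tilde a_W=1$ exactly. For each $i$, set
$$\varphi(s',s_N)=\big(\varphi'(s'),\ (1-s_N)\tilde a_{i-1}(s')+s_N\tilde a_i(s')\big),\qquad\pi_j=\sum_r\tilde v_{ijr}(s')\ell_r(s_N).$$
The signed integrals from $\tilde a_{i-1}$ to $\tilde a_i$ add up to the integral over $U$. Also $\det D\varphi=(\tilde a_i-\tilde a_{i-1})\det D\varphi'$. These maps therefore form a tiling.

Given $s$, let $t^*$ be the point supplied by the induction hypothesis for $s'$. If gap $i$ is long at $t^*$, take $x^*=(1-s_N)a_{i-1}(t^*)+s_Na_i(t^*)$. Otherwise take $x^*=a_{i-1}(t^*)$. Then $s^*=(t^*,x^*)$ satisfies $\|\varphi(s)-s^*\|\le2^{-m}$, and
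$$|\pi_j(s)-y_j(s^*)|\le2^{M-m'}+2^{-m-3}=:\eta=2^{-m-2}.$$
Replacing $\pi_j$ by $(\pi_j+\eta)/(1+2\eta)$ puts its values in $U$, with error at most $2\eta$.

Each output polynomial is built from $O(m)$ polynomials of degree $O(m)$ and bit length $m^{O(1)}$. This gives the size bounds. The recursion has fixed depth, so the running time is polynomial. ∎

### Proof of Lemma 2

**One layer.** Put $r(v)=\max\{\min(v,1-v),2^{-q}\}$. We claim that every layer satisfies
$$\left|\frac{h'(\zeta)}{h'(v)}-1\right|\le e^{8/q^2}-1\qquad\text{if }v\in U,\ |\zeta-v|\le\frac{4r(v)}{q^4}.\tag{5}$$
If $r(v)=\min(v,1-v)$, each Bernstein basis polynomial has relative change at most $(1+4q^{-4})^q-1$ between $v$ and $\zeta$. The coefficients of $h'$ are non-negative, so (5) follows. If $r(v)=2^{-q}$, then (3) and convexity bound the left side by $\Lambda^22^{-q}(e^{8/q^2}-1)$, which suffices.

**Several layers.** For each level $c$ between $a$ and $b$, let
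$$u_c=F_{a\to c}(u),\qquad\lambda_c=F_{a\to c}'(u)\in[2^{-q/4},2^{q/4}].$$
Set $\rho=q^{-4}\min_cr(u_c)/\lambda_c$. At level $c$, use the normalized coordinate $\xi$ defined by $\zeta=u_c+\lambda_c\rho\xi$.

Each normalized layer fixes 0. By (5), its derivative is within $e^{8/q^2}-1$ of 1 on $|\xi|\le4$. Since $L\le q$, induction shows that every composition $g$ of consecutive normalized layers satisfies
$$|g'-1|\le e^{8/q}-1\le\tfrac14\qquad\text{on }|\xi|\le2.$$
Hence $g$ is injective there, and by Rouché's theorem its image contains $|\xi|<\frac32$. The resulting inverse agrees with the real inverse at points of $U$ with $|\xi|\le1$. Indeed, as the argument moves from 0 to such a point, the real inverse cannot reach $|\xi|=2$, where $|g|\ge\frac32$.

We conclude that every normalized map between two of these levels, in either direction, is holomorphic and bounded by 2 on $|\xi|\le1$. It changes distances there by a factor in $[\frac34,\frac43]$.

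**A short stencil exists.** Let $c^*$ attain the minimum defining $\rho$, and write $r=r(u_{c^*})$. Choose a dyadic step $\eta\in(\frac12rq^{-A-5},rq^{-A-5}]$. Then $\eta\ge2^{-2q}$.

Take $q$ consecutive points of $\eta\mathbb Z\cap U$ whose hull contains $u_{c^*}$. They lie within $r+q\eta\le q^{A+6}\eta$ of an endpoint, so they form a stencil. Its normalized span is at most $q\eta\cdot q^4/r\le q^{-A}$. At level $a$, its hull contains $u$ and has length at most $\frac43\rho q^{-A}$. In particular, it passes the test in the rule.

**The chosen stencil is accurate.** The chosen stencil has true span at most $\frac43\rho q^{-A}+4\delta$, and $u$ is within $4\delta$ of its hull. Since $\rho q^{-A}\ge2^{-3q}$, its nodes satisfy $|x_j-u|\le2\rho q^{-A}$.

Apply Hermite's remainder formula on the normalized unit circle. With exact data, the interpolation error in the original coordinate is at most
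$$\lambda_b\rho\cdot2\left(\frac{2q^{-A}}{1-2q^{-A}}\right)^q\le(8q^{-A})^q,$$
where we used $\lambda_b\rho\le2^{q/2}$.

**The chosen stencil is stable.** At its own level $c$, it is equally spaced with some step $\eta'\ge2^{-2q}$. Put $\kappa=\frac34\eta'/\lambda_c$. The distortion bound gives
$$2^{-3q}\le\kappa\le1,\qquad|x_j-x_i|\ge|j-i|\kappa,\qquad|u-x_j|\le2q\kappa.$$
Under complex perturbations of $u$, the $x_j$, and the $z_j$ of size at most $\kappa/4$, the nodes remain distinct. The Lagrange expression is then bounded by
$$2\sum_{j=1}^q\frac{(6q)^{q-1}}{(j-1)!\,(q-j)!}=\frac{2(12q)^{q-1}}{(q-1)!}\le33^q.$$
Apply the Schwarz lemma on the complex line through the exact and approximate data. The two outputs differ by at most $8\cdot33^q\delta/\kappa\le2^{9q}\delta$. ∎

### Proof of Theorem 1

Let $N=n(k+1)$. Implied constants may depend on $n$ and $k$. Parametrize $U^{nk}\times R$ affinely by $t\in U^N$. We compute the average of the integrand of (2) over this box. Multiplying by the volume of $R$ gives the probability, and taking $R$ to be a point gives the density.

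Order the $N$ variables by time and then by coordinate. Variable $i$ has an *orbit* $y_i^0,\dots,y_i^L$ under its scalar layers. The parameters of these layers are orbit values of earlier variables. By (1), the integrand $G$ is a product of $NL$ layer derivatives evaluated at orbit values.

**Regularization.** Replace every scalar layer $h$ by $(1-\tau)h+\tau u$, which is again a scalar layer for $\tau\in U$. Markov's inequality bounds its first and second partial derivatives, including those in $\tau$, by $4d^4$.

By the chain and product rules, there is an integer $\beta=O(L\log2d)$ such that $2^\beta$ is a Lipschitz constant for each of the following:

- every layer;
- every orbit value, as a function of $(t,\tau)$;
- $G$, as a function of $\tau$ and the orbit values, regarded as independent variables in $U$.

Take $\Lambda=2^{B+2\beta+1}$ and $\tau=1/\Lambda$. This changes the average by at most $2^{-B-1}$ and ensures that $\Lambda^{-1}\le\partial_uh\le\Lambda$. From now on we use the regularized model. Set
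$$A=10N+1,\qquad q=q_0+S+4L\log\Lambda,$$
where $q_0$ is a sufficiently large constant. Then $q=(S+B)^{O(1)}$, and Lemma 2 applies to the layers of each variable at every $t$.

**Tracks.** Let $F^i_{a\to b}(\cdot\,;t)$ be the map between levels for variable $i$, with its true parameters at $t$. A *track* is a function $t\mapsto F^i_{a\to b}(\mu;t)$, where either $\mu$ is a point of a stencil, or $a=0$ and $\mu=y_i^0(t)$. Its *length* is $|a-b|$.

There are $q^{O(1)}$ tracks, and they include all orbit values. Each layer and its inverse is $\Lambda$-Lipschitz in its argument and $\Lambda^2$-Lipschitz in its parameters. Every track is therefore Lipschitz in $t$ with constant at most $\Lambda^{L+3}\le2^q$.

**The invariant.** Perform rounds $(i,e)$ in lexicographic order, for $1\le i\le N$ and $0\le e\le\lceil\log L\rceil$. After round $(i,e)$, the *known* tracks are the coordinates $y^0_1,\dots,y_N^0$, all tracks of variables before $i$, and the tracks of variable $i$ of length at most $2^e$.

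After $r$ rounds, we maintain a tiling. For each member $\Phi$ and each known track $Y$, we maintain a polynomial $\pi_Y:U^N\to U$ of bit length $q^{O(1)}$ with
$$\|\pi_Y-Y\circ\Phi\|\le\delta_r:=2^{10qr}(8q^{-A})^q.\tag{6}$$
There are at most $N\log q$ rounds, because $4L\le q$. Hence $\delta_r\le(8/q)^q\le2^{-4q}$ throughout. Initially the tiling is the identity, and the coordinates are known exactly.

**One round.** Fix $\Phi$. For every track that must be known after the round, we construct a semialgebraic function $y_Y:U^N\to U$.

- If $Y$ is already known, take $y_Y=\pi_Y$.
- If $e=0$, a new track applies at most one layer or inverse layer to $\mu$. Substitute the known polynomials for the parameters and, if necessary, for $\mu$. The result is semialgebraic and has error at most $\Lambda^2\delta_r$.
- If $e\ge1$, a new track runs from a level $c$ to a level $b$ with $2^{e-1}<|b-c|\le2^e$. Let $a$ be the level $2^{e-1}$ steps from $c$ toward $b$. The track from $c$ to $a$ is known. So are the images at levels $a$ and $b$ of every stencil placed between them. Apply the interpolation rule to these polynomials with $\delta=\delta_r$, and clip the result to $U$.

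In the last case, the rule compares $q^{O(1)}$ polynomials and evaluates a rational function of degree $q^{O(1)}$. In all cases, $y_Y$ therefore has description length $q^{O(1)}$. By Lemma 2,
$$\|y_Y-Y\circ\Phi\|\le2^{9q}\delta_r+\delta_0.$$

Apply Lemma 1 to all the $y_Y$ with $m=q^2$, and replace $\Phi$ by the maps $\Phi\circ\varphi$. By Markov's inequality, each $\varphi$ is $O(q^4)$-Lipschitz. Thus $\Phi$ is Lipschitz with constant $q^{O(\log L)}\le2^q$, and $Y\circ\Phi$ is $2^{2q}$-Lipschitz. The new polynomials have error at most
$$2^{9q}\delta_r+\delta_0+(2^{2q}+1)2^{-q^2}\le\delta_{r+1}.$$
Their bit lengths are $m^{O(1)}$, with an exponent that does not depend on the round. This preserves (6).

**Integration.** Each round multiplies the number of maps by $q^{O(1)}$. The final tiling therefore has $q^{O(\log L)}\le2^q$ members, each of degree and bit length $q^{O(\log L)}$.

For each member $\Phi$, substitute the polynomials (6) for the orbit values in $G$, multiply by $\det D\Phi$, and integrate exactly. Since $|\det D\Phi|\le1$, the sum of these integrals has error at most
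$$2^q\,2^\beta\,2^{-4q}\le2^{-B-1}.$$
Together with the regularization error, this is at most $2^{-B}$. The number of variables is fixed, so the total time is $q^{O(\log L)}$. ∎

### Proof of Lemma 3

Put $\varepsilon_e=K^{-6\cdot3^e}$. For a node with value $g(x)$ at distance $e$ from the root, and for $|c|\le1$, we construct a program $\mathcal S_{g,c}$. It maps every $s\in[-\frac12,\frac12]$ to within $K^4\varepsilon_e$ of $s+cg(x)/4$.

At a leaf, use one instruction of type 2. Otherwise, write $g=f(\bar g)$, where $\bar g$ is the mean of the children $g_1,\dots,g_r$. Let $\mathcal A^\pm$ run the programs $\mathcal S_{g_i,\pm1/r}$ in succession. With $\varepsilon=\varepsilon_e$, the program $\mathcal S_{g,c}$ is
$$s\mapsto\varepsilon s;\qquad\mathcal A^+;\qquad s\mapsto s+\tfrac{c\varepsilon}4f(4s);\qquad\mathcal A^-;\qquad s\mapsto s/\varepsilon.$$

Each of $\mathcal A^\pm$ adds $\pm\bar g/4$ with error at most $K^5\varepsilon^3\le\varepsilon^2$. After $\mathcal A^+$, the register holds a value $s'$ with $|s'-\bar g/4|\le\varepsilon$. By (3),
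$$|f(4s')-g|\le8K^2\varepsilon.$$
The program $\mathcal A^-$ then removes $\bar g/4$. After the final division, the error is at most $2K^2\varepsilon+2\varepsilon\le K^4\varepsilon$.

Every input to a child program is within $2\varepsilon$ of a partial sum of the numbers $g_i/(4r)$, so it lies in $[-\frac12,\frac12]$. This justifies the induction. Values during the two rescalings have modulus at most $\frac34+K^{-2}\le\frac78$, and the other range claims follow from the estimates above.

A node at distance $e$ is called $2^e$ times. Each call uses at most $12\cdot3^e+1$ instructions of its own. The root program $\mathcal S_{F,1}$ therefore has at most $13\cdot6^j\nu$ instructions, and its error is at most $K^4\varepsilon_0=K^{-2}$. ∎

### Proof of Lemma 4

Write $J=[J_-,J_+]$. By Markov's inequality and (3), both $|g|$ and $|\partial_sg|$ are at most $e^{2D^3}$ on $[-1,1]^2$. Take step polynomials with $Z=D^7E$, and set
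$$\psi_+=\chi_{J_+-1/(2D)},\qquad\psi_-=1-\chi_{J_-+1/(2D)},\qquad\ell_\pm(s)=\pm1+\frac{s\mp1}{2D}.$$
Define
$$h=(1-\psi_+-\psi_-)g+\psi_+\ell_++\psi_-\ell_-.$$
The three weights are non-negative, and $h(\pm1,x)=\pm1$. By (4), each step polynomial is within $\eta=e^{-8D^3E}$ of its indicator at distance at least $1/(4D)$ from its threshold. Hence $|h-g|\le4\eta\le2^{-E}$ on the required set.

**Monotonicity.** We have
$$\partial_sh=(1-\psi_+-\psi_-)\partial_sg+\frac{\psi_++\psi_-}{2D}+\psi_+'(\ell_+-g)+\psi_-'(\ell_--g).$$
On $J$, the first two terms sum to at least $1/(2D)$. The last two are non-negative, since $\ell_-\le g\le\ell_+$ there.

Outside $J$, the second term is at least $(1-\eta)/(2D)$. Each such point lies in an interval of length at least $1/(4D)$ on which $\psi_\pm$ are within $\eta$ of constants. Markov's inequality gives $|\psi_\pm'|\le8DZ^2\eta$. The other three terms therefore have total modulus at most $33DZ^2\eta e^{2D^3}\le1/(8D)$. Thus $\partial_sh\ge1/(4D)$ everywhere.

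**Bernstein coefficients.** Return to unit-box coordinates. The derivative $p=\partial_uh$ has degree at most $d_1=Z+D$ in each variable and satisfies $1/(4D)\le p\le d_1^2$.

The tensor Bernstein operator $\mathcal B_r$ preserves the space of polynomials of that degree. For every $v$ in this space, Taylor's theorem and Markov's inequality give
$$\|\mathcal B_rv-v\|\le\frac{\|\partial_1^2v\|+\|\partial_2^2v\|}{8r}\le\frac{d_1^4}{r}\|v\|.$$
Take $r=16Dd_1^6$. A Neumann series shows that $\mathcal B_r$ is invertible on this space and that $\|\mathcal B_r^{-1}p-p\|\le1/(8D)$. So $\mathcal B_r^{-1}p$ is positive. Its values on the grid of spacing $1/r$ are the degree-$r$ Bernstein coefficients of $p$.

Thus $h$ is a scalar layer of degree at most $r+1$. Its coefficients are obtained by polynomial arithmetic and a change of basis, in polynomial time. ∎

### Proof of Theorem 2

Let the 3-CNF formula have $M\le8V^3$ clauses, each with three literals, allowing repetitions. Put $j=\lceil\sqrt V\rceil$ and $K=4^j$. For large $V$, we have $K\ge M$ and $K^2\ge128M$.

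**Encoding assignments.** Associate the variable with index $r\in\{0,\dots,V-1\}$ to $T_{4^r}(x)$, and its negation to $-T_{4^r}(x)$. Each of these is a composition of at most $j$ polynomials of degree at most $K$ that map $[-1,1]$ into itself.

The polynomial $T_4$ maps each of $[\frac12,1]$ and $[-1,-\frac12]$ onto $[-1,1]$. By backward induction, every assignment therefore has a point $x$ at which all true literals have value at least $\frac12$. The literal values are $16^V$-Lipschitz. They remain at least $\frac14$ on an interval of length $16^{-V}/4$, which we call the *interval of the assignment*.

Let $\eta=1/(8M)$. By (4), there is a step polynomial $\chi$ of degree $O(\log2M)$ with $\chi\le\eta$ on $[-1,\frac18]$ and $\chi\ge1-\eta$ on $[\frac14,1]$. Define
$$F(x)=\frac1M\sum_{\text{clauses}}\chi\Big(\frac13\sum_{\ell\text{ in the clause}}\chi(\ell(x))\Big).$$
This is a $K$-formula of depth at most $j+4$ with $O(Mj)$ nodes.

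On the interval of a satisfying assignment, each inner mean is at least $(1-\eta)/3\ge\frac14$, so
$$F(x)\ge1-\frac1{8M}.\tag{7}$$
If the formula is unsatisfiable, then for every $x$ some clause has three literal values that are all at most 0. Hence
$$F(x)\le1-\frac1{2M}\qquad\text{for all }x\in[-1,1].\tag{8}$$

**Building the flow.** Lemma 3 gives $L_0=2^{O(j)}$ instructions, whose coefficients have $2^{O(j)}$ bits. Apply Lemma 4 to each of them with $D=32K^2$ and the following interval $J$:

| Instruction | Interval $J$ |
|---|---|
| $s\mapsto\lambda s$, with $\lambda=K^{\pm1}$ | $\lvert s\rvert\le\frac{15}{16}/\max(1,\lambda)$ |
| type 2 | $\lvert s\rvert\le\frac58$ |
| type 3 | $\lvert s\rvert\le\frac14+\frac1{4K^2}$ |

For type 3, inequality (3) gives $|f(4s)|\le3$ and $|f'(4s)|\le3K^2$ on $J$. In every case, the instruction therefore has modulus at most $\frac{15}{16}$ and derivative in $[1/K,K]$ on $J$. By Lemma 3, its inputs lie at least $2/D$ inside $J$.

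Choose $E=O(L_0\log K)$ with $K^{L_0}2^{-E}\le1/D$. By induction, after $l$ layers the flow differs from the instruction sequence by at most $K^l2^{-E}\le1/D$. It therefore stays in the range where Lemma 4 applies. In unit-box coordinates, the composition $H_0$ satisfies
$$\Big|H_0\big(\tfrac12;w\big)-\tfrac12-\tfrac18F(2w-1)\Big|\le K^{-2}\le\frac1{128M}.$$

By (7) and (8), this value exceeds the threshold $\frac58-\frac1{32M}$ by at least $\frac1{128M}$ on the interval of a satisfying assignment. If the formula is unsatisfiable, it is below the threshold by at least the same amount for every $w$.

Append a step polynomial with this threshold and degree $O(VM^2)$ as a last layer, and call the composition $H$. By (4), we can ensure that $H(\frac12;w)\ge\frac12$ in the first case and $H(\frac12;w)\le2^{-10V}$ in the second.

Since $H(\cdot\,;w)$ is the conditional distribution function,
$$P\big(u_1\le\tfrac12\big)=\int_0^1H\big(\tfrac12;w\big)\,dw.$$
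This is at least $16^{-V}/16\ge2^{-5V}$ for a satisfiable formula and at most $2^{-10V}$ otherwise. Add identity layers so that $L\ge2^j$. The depth, degree, bit length, and construction time are all $2^{O(\sqrt V)}$.

**The time bound.** Precision $B=10V=O(\log^2L)$ distinguishes the two cases, as does an approximation within a factor of two. For an absolute constant $C_1$, both $\log(S+B)$ and $\log L$ are at most $C_1\sqrt V$. An algorithm with running time $O((S+B)^{c\log L})$ would therefore decide 3-SAT in time
$$2^{O(\sqrt V)}+O\big(2^{cC_1^2V}\big).$$
For $c<c_0/C_1^2$, this contradicts ETH. ∎
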